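\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Averaging the multinomial local expansion:\\
exact means at the mode and\\ the least rational resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;p_1,\dots,p_n)$ with all $p_i>0$. Elezovi\'c averaged the
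coefficients of the local expansion of $\Pr\{X=m\}$ over $N$, for generic
$\mathbf p$, at the point $m_i=\lfloor Np_i\rfloor$, which lies off the slice
$\sum_im_i=N$. We give sharp limits to two extensions of those averages. First, at
the mode and for every $\mathbf p$, we find the Ces\`aro means of all the
logarithmic coefficients. The first mean is given by a GCD sum. It follows that no
choice of points on the slice has a first mean above $-(n-1)(3n+4)/24$, against
$1/12$ off the slice. Second, let $\mathbf p$ be rational with denominator $b$. For
$n=3$ the all-bins average exceeds its generic $\zeta$-value by at least
$(\log b-C)/(30\sqrt5\,b^2\log\varphi)$, where $\varphi$ is the golden ratio, and an
explicit Fibonacci family attains this bound up to $O(b^{-2})$. For every $n\ge3$,
away from the boundary of the simplex, the least error in the averaged second
coefficient has order $b^{-2}\log b$, attained along a sequence of denominators.
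\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Mult(N;\mathbf p)$, where $p_i>0$ and $\sum_ip_i=1$. For bounded
displacements $t_i=m_i-Np_i$, Elezovi\'c \cite{el} obtained the expansion
\begin{equation}\label{eq:expansion}
 \Pr\{X=m\}\sim\frac{1}{(2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}}
 \exp\Bigl(\sum_{k\ge1}\frac{c_k}{N^k}\Bigr),
\end{equation}
whose coefficients oscillate with $N$. In \cite[\S6]{el} they are averaged under two
restrictions: the $p_i$ are linearly independent over $\mathbb Q$ (the
\emph{generic} case), and $m_i=\lfloor Np_i\rfloor$ (the \emph{floor reference}).
The second restriction takes $m$ off the slice $\sum_im_i=N$, so the averages are
formal. What happens on the slice is left open there, and the size of the error for
rational $\mathbf p$ is examined numerically. This paper treats both questions.

\paragraph{The mode.} For every $\mathbf p$ we find the Ces\`aro means $\av{c_k}$ at
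the mode, to all orders (Theorem~\ref{thm:mode}). The first is
\begin{equation}\label{eq:G}
 \av{c_1}=\frac{4-3n^2-G(\mathbf p)}{24},\qquad
 G(\mathbf p)=\sum_{i,j=1}^n\chi\Bigl(\frac{p_i}{p_j}\Bigr),
\end{equation}
where $\chi(r/s)=1/(rs)$ for a fraction in lowest terms and $\chi=0$ at irrational
numbers. Hence every sequence of points on the slice has upper mean first
coefficient at most $-(n-1)(3n+4)/24$, and this is best possible
(Corollary~\ref{cor:barrier}). The generic floor value is $+1/12$. So no rounding
rule on the slice reproduces the averages of \cite{el}, even at the first order.

For generic $\mathbf p$ these means can also be read off from Janson's limit law for
the seat excess of divisor methods \cite[Theorem~3.7]{janson}, and we claim no
novelty for that case. Our argument is a telescoping identity that needs no
assumption on $\mathbf p$. The GCD sum enters through Franel's integral
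\cite{franel}. For rational $\mathbf p$, the numbers $d_N$ of \S\ref{sec:setup} form
the spectrum attached to a weighted projective space in \cite{ds}, and variance
formulas for such spectra are given in \cite{douai}.

\paragraph{Rational probabilities.} Now keep the floor reference and let
$\mathbf p=\mathbf a/b$ in lowest terms. Put
\[
 \varphi=\frac{1+\sqrt5}2,\qquad \kappa=\frac1{\sqrt5\log\varphi}=0.9293\ldots
\]
The ``additional resonance'' of \cite[Remark~6.4]{el} is
\begin{equation}\label{eq:DeltaB}
 \Delta_B(\mathbf p)=\frac1b\sum_{N=1}^b\prod_{i=1}^nB_2(\{Np_i\})
 -\frac{2\zeta(2n)}{(2\pi^2)^n}.
\end{equation}
For $n=3$, the case tabulated there, we prove (Theorem~\ref{thm:allbins}) that
\[
 b^2\Delta_B(\mathbf p)\ \ge\ \frac{\kappa}{30}\log b-C
\]
with an absolute constant $C$. Equality holds up to $O(1)$ for the Fibonacci triples
\begin{equation}\label{eq:family}
 b=F_\ell^2+F_\ell F_{\ell+1}+F_{\ell+1}^2,\qquad
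 \mathbf a=(F_\ell,\ F_{\ell+1},\ b-F_{\ell+2}).
\end{equation}
For every $n\ge3$ we also treat the second multiplicative coefficient $Q_2$, which
in the generic case does not feel the relation $\sum_ip_i=1$. Away from the boundary
of the simplex, its period average exceeds the generic value by at least a constant
multiple of $b^{-2}\log b$ for large $b$. This order is attained for every $n$, and
our constant is attained for $n=3$ (Theorem~\ref{thm:Q2}).

These quantities are errors of lattice rules, and lower bounds of this \emph{order}
are classical \cite{sharygin}. For a single planar lattice, the role of the partial
quotients is described in \cite{borda}, and Fibonacci lattices are evaluated in
\cite{hkp,hn}; see \cite{nagel} on their conjectured optimality. Our setting
involves $\binom n2$ planar lattices at once, tied together by $\sum_ia_i=b$. The
contribution is the sharp constant for $n=3$, and a construction in which all these
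lattices have optimal order simultaneously, for every $n$. The planar estimates that
we need are proved in \S\ref{sec:planar}.

\section{Setup}\label{sec:setup}

Let $n\ge2$. We write $B_l(\cdot)$ for the Bernoulli polynomials, $B_l=B_l(0)$, and
$\av f=\lim_TT^{-1}\sum_{N=1}^Tf(N)$. By \cite[Theorem~4.1]{el},
\eqref{eq:expansion} holds uniformly for bounded $t$, with
\begin{equation}\label{eq:ck}
 c_k=\frac{(-1)^{k+1}}{k(k+1)}\bigl(B_{k+1}-S_{k+1}\bigr),\qquad
 S_l=\sum_{i=1}^np_i^{1-l}B_l(t_i+1).
\end{equation}
The first two coefficients of the exponential are
\begin{equation}\label{eq:Q2}
 Q_1=c_1=\tfrac1{12}-\tfrac12S_2,\qquad
 Q_2=\tfrac18S_2^2-\tfrac1{24}S_2+\tfrac16S_3+\tfrac1{288}.
\end{equation}

List the numbers $k/p_i$ ($k\ge1$, $1\le i\le n$), with multiplicity, as
$\lambda_1\le\lambda_2\le\cdots$. Put $\lambda_0=0$ and $d_N=\lambda_N-N$. By
\cite[Theorem~3.1]{el}, the modes are obtained by letting $m_i$ count the entries
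of bin $i$ among the first $N$, with ties ordered arbitrarily. Then
$m_i\le\lambda_Np_i\le m_i+1$. So $0\le d_N\le n$, and the displacements at the mode
are bounded.

A rational $\mathbf p$ has \emph{denominator} $b$ if $\mathbf p=\mathbf a/b$ with
positive integers $a_i$ and $\gcd(a_1,\dots,a_n)=1$. We put $g_i=\gcd(a_i,b)$,
$\theta_i=\{Np_i\}$ and
\[
 \Lambda_{ij}=\{h\in\Z^2:\ a_ih_1+a_jh_2\equiv0\pmod b\}.
\]
For a lattice $\Lambda\subset\Z^2$ let $Z(\Lambda)=\sum'(h_1h_2)^{-2}$, where the
prime restricts the sum to $h\in\Lambda$ with $h_1h_2\ne0$. The Fourier series
\begin{equation}\label{eq:fourier}
 B_2(\{x\})=\sum_{h\ne0}\frac{e^{2\pi ihx}}{2\pi^2h^2}
 \quad\text{gives}\quad
 \av{B_2(\theta_i)B_2(\theta_j)}=\frac{Z(\Lambda_{ij})}{4\pi^4}.
\end{equation}
For an integer $h$ we write $\bar h=\max(1,|h|)$. Implied constants are absolute
unless a dependence is indicated.

\section{Ces\`aro averages at the mode}\label{sec:mode}

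Let $\Theta$ be Haar distributed on the closure of the line
$\{\lambda\mathbf p:\lambda\in\R\}$ in $\T^n=\R^n/\Z^n$, and put
$D=\sum_i\{\Theta_i\}$.

\begin{theorem}[The means at the mode, for every $\mathbf p$]\label{thm:mode}
All modes for a given $N$ have the same values $S_l$. The means $\av{S_l}$ exist, and
for small $|z|$
\begin{equation}\label{eq:gf}
 \sum_{l\ge0}\av{S_l}\frac{z^l}{l!}
 =\Bigl(\frac{z/2}{\sinh(z/2)}\Bigr)^2\,\E\,e^{zD}.
\end{equation}
In particular
\begin{equation}\label{eq:c1c2}
 \av{c_1}=\frac{4-3n^2-G(\mathbf p)}{24},\qquad
 \av{c_2}=\frac{n\bigl(n^2-2+G(\mathbf p)\bigr)}{48}.
\end{equation}
For generic $\mathbf p$ the right side of \eqref{eq:gf} is
$e^z\bigl((e^z-1)/z\bigr)^{n-2}$, so that no $\av{c_k}$ depends on $\mathbf p$.
\end{theorem}

\begin{proof}
Fix a circle $|z|=\varepsilon<2\pi\min_ip_i$, and let
$\mathcal S_N(z)=\sum_lS_lz^l/l!$ at the mode. The generating function of the
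Bernoulli polynomials gives
\[
 e^{Nz}\mathcal S_N(z)=\sum_i\frac{z\,e^{z(m_i+1)/p_i}}{e^{z/p_i}-1}.
\]
Raising $m_i$ from $k-1$ to $k$ increases the right side by $ze^{zk/p_i}$. Thus
\begin{equation}\label{eq:telescope}
 \mathcal S_N(z)-e^{-z}\mathcal S_{N-1}(z)=z\,e^{zd_N}.
\end{equation}
This recursion does not depend on how ties are ordered, which proves the first
assertion. Since the displacements are bounded, $\mathcal S_N$ is bounded on the
circle uniformly in $N$. Summing \eqref{eq:telescope}, with constants depending on
$\mathbf p$ and $\varepsilon$, we get
\[
 (1-e^{-z})\sum_{N=1}^T\mathcal S_N(z)=z\sum_{N=1}^Te^{zd_N}+O(1).
\]

The function $D(\lambda)=\sum_i\{\lambda p_i\}$ equals $\lambda-N$ on
$(\lambda_N,\lambda_{N+1})$. The integral of $ze^{zD(\lambda)}$ over this interval
is $e^{z(d_{N+1}+1)}-e^{zd_N}$, also when the interval is empty. Hence
\[
 z\int_0^{\lambda_T}e^{zD(\lambda)}\,d\lambda=(e^z-1)\sum_{N=1}^Te^{zd_N}+O(1).
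\]
Each $\Theta_i$ is uniform, so the discontinuities of $D$ form a null set. By the
Kronecker--Weyl theorem and $\lambda_T=T+O(1)$, the last integral divided by $T$
tends to $\E e^{zD}$. The averages of $\mathcal S_N$ therefore converge boundedly on
the circle to $z^2\E e^{zD}/\bigl((e^z-1)(1-e^{-z})\bigr)$. Cauchy's formula gives
\eqref{eq:gf}.

If $p_i/p_j$ is irrational, then $\Theta_i$ and $\Theta_j$ are independent. If
$p_i/p_j=r/s$ in lowest terms, their covariance is Franel's integral
\[
 \int_0^1B_1(\{rx\})B_1(\{sx\})\,dx=\frac1{12rs}.
\]
So $D$ has variance $G(\mathbf p)/12$. It is symmetric about $n/2$, because $\Theta$
and $-\Theta$ have the same law. The first factor in \eqref{eq:gf} is
$1-z^2/12+O(z^4)$, whence
\[
 \av{S_2}=\frac{n^2}4+\frac{G-2}{12},\qquad
 \av{S_3}=\frac{n^3+n(G-2)}8 .
\]
This is \eqref{eq:c1c2}. For generic $\mathbf p$ all the $\Theta_i$ are independent,
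and $\E e^{zD}=((e^z-1)/z)^n$.
\end{proof}

Unlike the floor averages, these describe a probability. By \eqref{eq:expansion},
$\av{c_1}$ is the Ces\`aro mean of
\[
 N\Bigl((2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}\max_m\Pr\{X=m\}-1\Bigr).
\]

\begin{corollary}[Sharp bounds on the slice]\label{cor:barrier}
Let $\gamma_n=(n-1)(3n+4)/24$.
\begin{enumerate}
\item[\textup{(a)}] For every $\mathbf p$ and every sequence $m(N)\in\Z_{\ge0}^n$
with $\sum_im_i(N)=N$,
\[
 \limsup_{T\to\infty}\frac1T\sum_{N=1}^Tc_1\le-\gamma_n .
\]
The mode attains this bound exactly when all $p_i/p_j$ with $i\ne j$ are irrational.
\item[\textup{(b)}] At the mode $\av{c_1}\ge-(n^2-1)/6$, with equality only for equal
bins. Over vectors with pairwise distinct entries, as $n\to\infty$,
\[
 \inf\av{c_1}=-\gamma_n-
 \Bigl(\frac{e^{2\gamma}}{4\pi^2}+o(1)\Bigr)n(\log\log n)^2,
\]
where $\gamma$ is Euler's constant.
\item[\textup{(c)}] If $\mathbf p$ has denominator $b$, then at the mode
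$\av{c_1}\le-\gamma_n-n^3(n-1)/(24b^2)$. The constant $n^3(n-1)/24$ is best possible.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Raising $m_i$ from $k-1$ to $k$ with $N$ fixed lowers $c_1$ by $k/p_i-N$. So the
modes maximise $c_1$ on the slice, as observed in \cite[Proposition~5.4]{el}. Now use
$\av{c_1}=-\gamma_n-(G-n)/24$ and $G\ge n$.

(b) Clearly $G\le n^2$, with equality only for equal bins. For the second claim we
use G\'al's theorem \cite{gal} in the form of Lewko and Radziwi\l\l\
\cite[Theorem~1]{lr}: over $n$ distinct positive integers $a_i$,
\[
 \sup\sum_{i,j}\frac{\gcd(a_i,a_j)^2}{a_ia_j}
 =\Bigl(\frac{6e^{2\gamma}}{\pi^2}+o(1)\Bigr)n(\log\log n)^2 .
\]
This sum is $G(\mathbf a/\sum_ia_i)$. Irrational vectors give nothing larger: rescale
each class of commensurable entries to integers, keeping the classes disjoint. This
only adds positive terms to $G$.

(c) By the Cauchy--Schwarz inequality and $\sum_{i\ne j}a_ia_j\le b^2(n-1)/n$,
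\[
 G-n\ge\sum_{i\ne j}\frac1{a_ia_j}\ge\frac{n^3(n-1)}{b^2}.
\]
The pairwise coprime numbers $a_i=1+(\ell+i)\,n!$ give asymptotic equality as
$\ell\to\infty$.
\end{proof}

\begin{remark}[Invisibility fails at the mode]\label{rem:invisible}
For generic $\mathbf p$ at the floor reference, $Q_1,\dots,Q_{n-1}$ average as if the
bins were independent \cite[Proposition~6.1]{el}. At the mode this fails for $Q_2$
and almost every $\mathbf p$, even if the correct one-bin marginals are used.
Indeed, by \cite[Theorem~3.7]{janson} the generic limit law is
$t_i=p_i\sum_jV_j-V_i$. Here $V_J=0$ for a random index with $\Pr\{J=j\}=p_j$, and
the other $V_j$ are independent and uniform on $[0,1]$. By \eqref{eq:Q2}, the error
made by assuming independence is
\[
 \frac14\sum_{i<j}\frac{\Cov\bigl(B_2(t_i+1),B_2(t_j+1)\bigr)}{p_ip_j}.
\]
The covariances are polynomials in $\mathbf p$. At $p_1=0$ we have $t_1=-V_1$, and
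$t_j-p_jV_1$ is independent of $V_1$. The $(1,j)$ covariance is then
$p_j^2\int_0^1u^2B_2(u)\,du=p_j^2/180$. So the error is a rational function with a
pole along $p_1=0$, and it is nonzero almost everywhere.
\end{remark}

\section{The resonance of two bins}\label{sec:planar}

Let $0<a<b$ be coprime and $L(a,b)=\{h\in\Z^2:ah_1+h_2\equiv0\pmod b\}$. Write
$b/a=[A_0;A_1,\dots,A_{K-1}]$, allowing the last partial quotient to be $1$. Define
\begin{align*}
 r_{-1}&=b,& r_0&=a,& r_{k+1}&=r_{k-1}-A_kr_k,\\
 q_{-1}&=0,& q_0&=1,& q_{k+1}&=q_{k-1}+A_kq_k .
\end{align*}
Then $r_{K-1}=1$, $r_K=0$ and $q_K=b$. The vectors $v_k=(q_k,(-1)^{k+1}r_k)$ satisfy
$v_{k+1}=v_{k-1}+A_kv_k$, and any two consecutive ones form a basis of $L(a,b)$. For
$0\le k<K$ put $u_k=r_{k+1}/r_k$ and $w_k=q_{k-1}/q_k$. Both lie in $[0,1]$, and
\begin{equation}\label{eq:det}
 b=q_kr_{k-1}+q_{k-1}r_k=q_kr_k(A_k+u_k+w_k).
\end{equation}

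\subsection{A closed form}

Put
\[
 E(A,u,w)=\frac{A\bigl(A^2+5+3A(u+w)+6uw\bigr)}{6(A+u+w)} .
\]
The next formula comes from the classical decomposition of a cone into unimodular
cones; compare \cite{zagier,gp}. We include the proof because we need this
particular form.

\begin{lemma}[The period average of a pair]\label{lem:closed}
We have
\[
 \frac{45}{\pi^4}\,b^2Z(L(a,b))
 =6\sum_{k=0}^{K-1}E(A_k,u_k,w_k)+5-\frac{3(a^2+q_{K-1}^2)}{b^2}.
\]
\end{lemma}

\begin{proof}
Let $x>ay>0$ and $U_k=v_k\cdot(x,y)>0$. Let $\Phi(v,v')$ be the sum of
$e^{-h_1x-h_2y}$ over the nonzero points of $L(a,b)$ in the cone spanned by $v$ and
$v'$, with weight $\frac12$ on the boundary rays. Oriented cones are additive, and
the orientation of $(v_{k-1},v_k)$ alternates. Hence
\begin{equation}\label{eq:cones}
 \Phi(v_{-1},v_K)=\sum_{k=0}^K\frac{(-1)^k}4
 \Bigl(\coth\frac{U_{k-1}}2\coth\frac{U_k}2-1\Bigr).
\end{equation}
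The cone on the left is the positive quadrant. Up to a function of $x$ alone and a
function of $y$ alone, the left side is
\[
 \sum_{N=0}^{b-1}\frac{e^{-Nx}}{1-e^{-bx}}\cdot
 \frac{e^{-b\{-Na/b\}y}}{1-e^{-by}} .
\]
By \eqref{eq:fourier}, the coefficient of $xy$ in its Laurent expansion is
\[
 \frac{b^2}4\sum_{N=0}^{b-1}B_2(N/b)B_2(\{-Na/b\})=\frac{b^3Z(L(a,b))}{16\pi^4}.
\]

Since $\frac12\coth\frac U2=\frac1U+\frac U{12}-\frac{U^3}{720}+\cdots$, the part of
the right side of \eqref{eq:cones} that is homogeneous of degree two equals
\[
 \frac1{720}\sum_{k=0}^K(-1)^k
 \Bigl(5U_{k-1}U_k-\frac{U_{k-1}^3}{U_k}-\frac{U_k^3}{U_{k-1}}\Bigr).
\]
Collect the terms with denominator $U_k$, split each product $U_{k-1}U_k$ equally
between its two indices, and use $U_{k+1}-U_{k-1}=A_kU_k$. The sum becomes
\begin{multline*}
 \sum_{k=0}^{K-1}(-1)^kA_k\Bigl(3U_{k+1}U_{k-1}+\bigl(A_k^2-\tfrac52\bigr)U_k^2\Bigr)\\
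 +\tfrac52\bigl(U_{-1}U_0+(-1)^KU_{K-1}U_K\bigr)
 -\frac{U_0^3}{U_{-1}}-(-1)^K\frac{U_{K-1}^3}{U_K}.
\end{multline*}
This is a Laurent polynomial, as $U_{-1}=by$ and $U_K=bx$. The coefficient of $xy$ in
$(-1)^kU_k^2$ is $-2q_kr_k$, and in $(-1)^kU_{k+1}U_{k-1}$ it is
$q_kr_k\bigl((A_k+u_k)(A_k+w_k)+u_kw_k\bigr)$. By \eqref{eq:det}, the $k$-th term
contributes $6bE(A_k,u_k,w_k)$. The second line contributes
$5b-3(a^2+q_{K-1}^2)/b$. Comparing the two sides proves the lemma.
\end{proof}

\subsection{A sharp inequality}

To compare $\sum_kE(A_k,u_k,w_k)$ with $\log b$ term by term, we add a telescoping
correction, a standard device in ergodic optimisation \cite{jenkinson}. Let
$\rho=1/\varphi$, and define $s=0.2747\ldots$ by
\[
 (\rho-s)(1+\rho^2)=\kappa\rho-\tfrac1{10}.
\]
Put $\psi(u)=\frac12(u-s)^2$ and
\begin{gather*}
 f_A(u)=\kappa\log(A+u)+\psi\Bigl(\frac1{A+u}\Bigr)-\psi(u),\\
 R(A,u,w)=E(A,u,w)-f_A(u)-f_A(w).
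\end{gather*}

\begin{lemma}[The local inequality]\label{lem:local}
For integers $A\ge1$ and $u,w\in[0,1]$ we have $R(A,u,w)\ge0$. Moreover
$R(1,\rho,\rho)=0$, and $R(A,u,w)\ge A^2/6-2\log A$ for $A\ge3$.
\end{lemma}

\begin{proof}
Write $\beta=A+u+w$. We use $0.929<\kappa<0.93$ and $0.27<s<0.28$.

\emph{Case $A=1$.} Put $\xi=u-\rho$, $\eta=w-\rho$, $\sigma=\xi+\eta$ and
$\tau=\xi^2+\eta^2<0.77$. Then $\beta=\sqrt5+\sigma$ and
\[
 E=\frac\beta4+\frac{3-(u-w)^2}{4\beta}
 =\frac2{\sqrt5}+\frac\sigma{10}+\frac{8\sigma^2-10\tau}{20\beta}.
\]
Minimising over $\sigma$ gives
$8\sigma^2-10\tau+5\beta\tau\ge\tau\bigl(5\sqrt5-10-\frac{25}{32}\tau\bigr)\ge0$. So
\[
 E\ge\frac2{\sqrt5}+\frac\sigma{10}-\frac\tau4 ,
\]
and it suffices to prove $f_1(u)\le1/\sqrt5+\xi/10-\xi^2/4$. Let
\[
 \xi'=\frac1{1+u}-\rho=-\frac{\rho\xi}{1+u}=-\rho^2\xi+\frac{\rho^2\xi^2}{1+u}.
\]
By the definition of $s$,
\begin{align*}
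 \psi\Bigl(\frac1{1+u}\Bigr)-\psi(u)
 &=(\rho-s)(\xi'-\xi)+\tfrac12(\xi'^2-\xi^2)\\
 &\le-\bigl(\kappa\rho-\tfrac1{10}\bigr)\xi
 +\bigl((\rho-s)\rho^2-\tfrac12(1-\rho^2)\bigr)\xi^2 .
\end{align*}
Taylor's theorem gives $\kappa\log(1+u)\le1/\sqrt5+\kappa\rho\xi-\kappa\xi^2/8$. In
the sum of the two bounds, the coefficient of $\xi^2$ is below
$0.134-0.309-0.116<-\frac14$, as required. All these bounds are equalities at
$u=w=\rho$.

\emph{Case $A=2$.} Use $1/\beta\ge\frac23-\frac\beta9$, $\beta\ge2$ and
$\frac14(u-w)^2\le\psi(u)+\psi(w)$ to get
\[
 E=\frac\beta2+\frac{2-(u-w)^2}{2\beta}
 \ge\frac{13}9+\frac7{18}(u+w)-\psi(u)-\psi(w).
\]
The tangent to the logarithm at $2.4$ gives $\kappa\log(2+u)\le0.66+0.3875u$. Also
$\psi(1/(2+u))\le0.03$. Hence $f_2(u)\le\frac{13}{18}+\frac7{18}u-\psi(u)$.

\emph{Case $A\ge3$.} Here
\[
 E=\frac{A^2+5}6+\frac{(2A^2-5)(u+w)+6Auw}{6\beta}
 \ge\frac{A^2+5}6+\frac{13}{30}(u+w),
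\]
while $f_A(u)\le\log A+u/3+0.04$. Thus $R\ge(A^2+5)/6-2\log A-0.08$, which is
positive for $A\ge3$.
\end{proof}

\begin{proposition}[Two bins]\label{prop:pair}
With $R_k=R(A_k,u_k,w_k)\ge0$,
\begin{equation}\label{eq:pair}
 b^2Z(L(a,b))=\frac{2\pi^4}{15}\Bigl(2\kappa\log b+\sum_{k=0}^{K-1}R_k\Bigr)+O(1).
\end{equation}
\end{proposition}

\begin{proof}
We have $A_k+u_k=r_{k-1}/r_k$ and $A_k+w_k=q_{k+1}/q_k$. So the logarithms in each of
$\sum_kf_{A_k}(u_k)$ and $\sum_kf_{A_k}(w_k)$ add up to $\kappa\log b$. The
$\psi$-terms telescope, because $1/(A_k+u_k)=u_{k-1}$ and $1/(A_k+w_k)=w_{k+1}$. Now
apply Lemma~\ref{lem:closed}.
\end{proof}

\subsection{Common factors and a weighted sum}

\begin{lemma}[Reduction to the coprime case]\label{lem:reduce}
Let $g=\gcd(g_i,g_j)$ and $b'=bg/(g_ig_j)$. For some unit $a'$ modulo $b'$,
\[
 \Lambda_{ij}=\{(g_jh_1/g,\ g_ih_2/g):\ h\in L(a',b')\},
\]
where $L(a',1)=\Z^2$. Hence $b^2Z(\Lambda_{ij})=g^2b'^2Z(L(a',b'))$.
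\end{lemma}

\begin{proof}
Dividing $a_i,a_j,b$ by $g$, we may assume $g=1$. The congruence defining
$\Lambda_{ij}$ then forces $g_j\mid h_1$ and $g_i\mid h_2$. After division by
$g_ig_j$ it becomes a congruence modulo $b'$ whose coefficients $a_i/g_i$ and
$a_j/g_j$ are units.
\end{proof}

The all-bins term will involve one more sum. Put
\[
 \delta(h)=\frac3{h_1^2}+\frac4{|h_1h_2|}+\frac3{h_2^2},\qquad
 Y(\Lambda)={\sum}'\,\frac{\delta(h)}{h_1^2h_2^2}.
\]

\begin{lemma}[The weighted sum]\label{lem:Y}
Let $L=L(a,b)$. If all $A_k\le2$, then $b^2Y(L)=O(1)$. If $q_kr_k\ge400$ for all
$0\le k<K$, then
\begin{equation}\label{eq:ZY}
 b^2\Bigl(\frac{\pi^2}3Z(L)-Y(L)\Bigr)\ge\frac{4\pi^6}{45}\kappa\log b-O(1).
\end{equation}
\end{lemma}

\begin{proof}
First consider the points with $|h_1h_2|\ge b/2$. For fixed $h_1$, the values $h_2$
lie in one class modulo $b$ and satisfy $|h_2|\ge b/(2|h_1|)$. So
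$\sum h_2^{-2}=O(h_1^2/b^2)$, and the sum of $h_1^{-4}h_2^{-2}$ is $O(b^{-2})$. The
same holds with the coordinates exchanged. As $\delta(h)\le5(h_1^{-2}+h_2^{-2})$,
these points contribute $O(b^{-2})$ to $Y(L)$.

By Legendre's criterion for convergents, every point with $0<|h_1h_2|<b/2$ is an
integer multiple of some $v_k$ with $0\le k<K$. By \eqref{eq:det},
\[
 b^2Y(L)\le2\zeta(6)\sum_k\delta(v_k)(A_k+2)^2+O(1).
\]
Both $q_k$ and $r_{K-1-k}$ are at least $F_{k+1}$, so $\sum_k\delta(v_k)=O(1)$. This
proves the first claim.

By \eqref{eq:pair} and $\zeta(6)=\pi^6/945$, the left side of \eqref{eq:ZY} is at
least
\[
 \frac{4\pi^6}{45}\kappa\log b
 +\frac{2\pi^6}{945}\sum_k\bigl(21R_k-\delta(v_k)(A_k+2)^2\bigr)-O(1).
\]
If $q_kr_k\ge400$, then $\max(q_k,r_k)\ge20$ and $\delta(v_k)<3.3$.
Lemma~\ref{lem:local} gives $21R_k\ge3.5A_k^2-42\log A_k$ for $A_k\ge3$. So the
$k$-th summand is non-negative once $A_k$ exceeds an absolute constant. Otherwise it
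is at least $-O(\delta(v_k))$. This proves \eqref{eq:ZY}.
\end{proof}

\section{The least rational resonance}\label{sec:least}

\subsection{The extremal family}

In this subsection $\ell\ge2$, $x=F_\ell$, $y=F_{\ell+1}$ and $b=x^2+xy+y^2$. The
numbers $x$, $y$ and $x+y$ are units modulo $b$. The form of $b$ makes
$\omega\equiv x/y$ a cube root of unity, and this symmetry lets one continued
fraction serve three pairs of bins. Nearly symmetric continued fractions are a
familiar source of good lattice points; see \cite{niederreiter}.

\begin{proposition}[Simultaneously good pairs]\label{prop:family}
Let $c$ be a unit modulo $b$.
\begin{enumerate}
\item[\textup{(a)}] If $(a_1,a_2,a_3)\equiv c\,(x,y,-x-y)\pmod b$, then for all
$i\ne j$
\[
 b^2Z(\Lambda_{ij})=\frac{4\pi^4}{15}\kappa\log b+O(1),\qquad
 b^2Y(\Lambda_{ij})=O(1).
\]
\item[\textup{(b)}] Fix non-parallel $\alpha_1,\alpha_2\in\Z^2$, and let
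$a_i\equiv c\,\alpha_i\cdot(x,y)\pmod b$. Then $g_1,g_2=O(1)$ and
$b^2Z(\Lambda_{12})=O(\log b)$, with constants depending only on
$\alpha_1,\alpha_2$.
\item[\textup{(c)}] For every $z\in\T^2$ there are units $c_\ell$ such that
$c_\ell(x,y)/b\to z$ as $\ell\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\omega^2+\omega+1\equiv0$ and
$(x,y,-x-y)\equiv y(\omega,1,\omega^2)$. So every ratio $a_i/a_j$ is
$\omega^{\pm1}$ modulo $b$. Cassini's identity $y^2-xy-x^2=(-1)^\ell$ reads
$2y^2=b+(-1)^\ell$, whence $2xy\equiv\pm\omega$. Thus each $\Lambda_{ij}$ is
$L(2xy,b)$, up to a sign change and an exchange of coordinates. These operations
preserve $Z$ and $Y$. Next,
\[
 \frac b{2xy}=[\,\underbrace{1;1,\dots,1}_{\ell},\,2,\,
 \underbrace{1,\dots,1}_{\ell-1}\,].
\]
Indeed, expanding the continuants at the entry $2$ gives the numerator
$2xy+x^2+y(y-x)=b$ and the denominator $2x^2+2x(y-x)=2xy$. If $k$ is at distance $d$
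from the nearest of the two ends and the entry $2$, then
$|u_k-\rho|+|w_k-\rho|=O(2^{-d})$. Since $R(1,\cdot,\cdot)$ is Lipschitz and vanishes
at $(\rho,\rho)$, we get $\sum_kR_k=O(1)$. Now use Proposition~\ref{prop:pair} and
Lemma~\ref{lem:Y}.

(b) We show that
\begin{equation}\label{eq:merit}
 \bar h_1\bar h_2\gg b\qquad\text{for all nonzero }h\in\Lambda_{12}.
\end{equation}
Let $(i,j)$ be a nonzero integer pair with $|i|,|j|\le H\le x/2$. From
$|i+j\varphi|\,|i-j/\varphi|\ge1$ we get $|i+j\varphi|\ge1/(2H)$. As
$|y-\varphi x|\le1/x$,
\begin{equation}\label{eq:golden}
 |ix+jy|\ge\frac x{2H}-\frac Hx\ge\frac x{4H}.
\end{equation}

For $h\in\Lambda_{12}$, the vector $\mu=h_1\alpha_1+h_2\alpha_2$ satisfies
$\mu\cdot(x,y)\equiv0\pmod b$. The solutions of this congruence have the basis
$(y,-x)$, $(x,x+y)$. Hence
\[
 \mu=xMz+yz,\qquad z\in\Z^2\setminus\{0\},\qquad Mz=(z_2,\ z_2-z_1).
\]
The matrix $xM+yI$ has entries $O(x)$ and determinant $b\asymp x^2$. So
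$|h|\asymp|\mu|\asymp x|z|$. By Cramer's rule, each of $h_1,h_2$ is a fixed nonzero
multiple of
\[
 \det(\mu,\alpha)=x\det(Mz,\alpha)+y\det(z,\alpha)
\]
for some $\alpha\in\{\alpha_1,\alpha_2\}$. The two determinants on the right are
integers of size $O(|z|)$. They are not both zero, since $M$ is invertible and has no
real eigenvector.

If $|z|\le\varepsilon x$, with $\varepsilon$ small and fixed, then \eqref{eq:golden}
gives $\min(|h_1|,|h_2|)\gg x/|z|$. Together with $\max(|h_1|,|h_2|)\gg x|z|$, this
proves \eqref{eq:merit}. If $|z|>\varepsilon x$, then already
$\max(|h_1|,|h_2|)\gg b$.

Applying \eqref{eq:merit} to $(b/g_1,0)$ and $(0,b/g_2)$ bounds $g_1$ and $g_2$. By
\eqref{eq:merit} and \eqref{eq:det}, the reduced lattice of Lemma~\ref{lem:reduce}
has bounded partial quotients. There are $O(\log b)$ of them, so
Lemma~\ref{lem:closed} completes the proof.

(c) Fix a nonzero $(i,j)\in\Z^2$. For large $\ell$ we have $0<|ix+jy|\ll\sqrt b$, so
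$b^*=b/\gcd(b,ix+jy)\to\infty$. The average of $e^{2\pi\sqrt{-1}\,c(ix+jy)/b}$ over
the units $c$ is a normalised Ramanujan sum. Its modulus is at most
$1/|(\Z/b^*\Z)^\times|$, which tends to $0$. By Weyl's criterion the points
$c(x,y)/b$ equidistribute in $\T^2$.
\end{proof}

\subsection{The second coefficient}

We return to an arbitrary denominator $b$, and evaluate $Q_2$ at the floor reference
$t_i=-\theta_i$. Put
\[
 \Delta_Q(\mathbf p)=\av{Q_2}-\frac1{288}-\frac1{1440}\sum_ip_i^{-2}.
\]
The quantity subtracted is the average of $Q_2$ over independent uniform $\theta_i$.
So $\Delta_Q=0$ for generic $\mathbf p$ and $n\ge3$, by \cite[Proposition~6.1]{el}.

\begin{theorem}[The least error in the second coefficient]\label{thm:Q2}
Let $n\ge3$.
\begin{enumerate}
\item[\textup{(a)}] If $\mathbf p$ has denominator $b$ and $\min_ip_i\ge\eta>0$, then
\begin{equation}\label{eq:Q2bound}
 b^2\Delta_Q(\mathbf p)\ge
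 \frac\kappa{60}\Bigl(\sum_{i<j}\frac1{p_ip_j}\Bigr)\log b-C(n,\eta).
\end{equation}
\item[\textup{(b)}] Every rational point $\mathbf p^*$ of the open simplex is the
limit of a sequence of rational vectors with denominators $b\to\infty$ and
$b^2\Delta_Q=O_{\mathbf p^*}(\log b)$.
\item[\textup{(c)}] For $n=3$, every point $\mathbf p^*$ of the open simplex is the
limit of a sequence of rational vectors with denominators $b\to\infty$ for which the
two sides of \eqref{eq:Q2bound} differ by $O_{\mathbf p^*}(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
At the floor reference $S_2=\sum_iB_2(\theta_i)/p_i$ and
$S_3=-\sum_iB_3(\theta_i)/p_i^2$. Put $\varepsilon_i=g_i/b$. Raabe's multiplication
formula gives $\av{B_l(\theta_i)}=\varepsilon_i^lB_l$. We also have the polynomial
identity $B_2(u)^2=B_4(u)+\frac13B_2(u)+\frac1{180}$. So \eqref{eq:Q2} and
\eqref{eq:fourier} yield
\begin{equation}\label{eq:DeltaQ}
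 \Delta_Q=\sum_i\frac{\varepsilon_i^2}{p_i^2}
 \Bigl(\frac{1-p_i}{144}-\frac{\varepsilon_i^2}{240}\Bigr)
 +\frac1{16\pi^4}\sum_{i<j}\frac{Z(\Lambda_{ij})}{p_ip_j}.
\end{equation}

(a) Since $g_i$ is a proper divisor of $b$ and divides $b-a_i$, we have
$\varepsilon_i^2\le(1-p_i)/2$. The $i$-th term of the first sum is therefore at least
$\frac{7\eta}{1440}g_i^2/b^2$. Proposition~\ref{prop:pair} and
Lemma~\ref{lem:reduce} give
\[
 b^2Z(\Lambda_{ij})\ge\frac{4\pi^4}{15}\kappa\,(\log b-\log g_i-\log g_j)-O(1).
\]
The terms $g_i^2$ absorb the terms $\log g_i$, up to a constant depending on $n$ and
$\eta$.

(b) Choose an integer $P\ge1$ with $P\mathbf p^*\in\Z^n$. Put
$\alpha_i=(Pp_i^*,s_i)$ for $i<n$ and $\alpha_n=(Pp_n^*-P,s_n)$, where the integers
$s_i$ have sum zero. Then $\sum_i\alpha_i=0$. As $n\ge3$, the condition that two of
the $\alpha_i$ be parallel defines a proper subspace of $\{\sum_is_i=0\}$. So we may
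choose them pairwise non-parallel.

Take $c_\ell$ from Proposition~\ref{prop:family}(c) with $z=(1/P,0)$, and let
$a_i\in[0,b)$ be the residue of $c_\ell\,\alpha_i\cdot(x,y)$. Then
$a_i/b\to p_i^*$ and $b\mid\sum_ia_i$. Hence, for large $\ell$, the $a_i$ are
positive and have sum $b$. By Proposition~\ref{prop:family}(b), all the $g_i$ are
bounded and all $b^2Z(\Lambda_{ij})=O(\log b)$. The reduced denominator is
$\asymp b$, and \eqref{eq:DeltaQ} does not require lowest terms. This proves (b).

(c) Argue in the same way with the triple $c_\ell(x,y,-x-y)$ and $z=(p_1^*,p_2^*)$.
Now all $g_i=1$, and Proposition~\ref{prop:family}(a) evaluates \eqref{eq:DeltaQ} up
to $O_{\mathbf p^*}(b^{-2})$.
\end{proof}

\subsection{The all-bins term}

Call a class $\nu\in\Z^n/\Z(1,\dots,1)$ \emph{resonant} if
$\nu\cdot\mathbf a\equiv0\pmod b$. Expand \eqref{eq:DeltaB} by \eqref{eq:fourier}.
The zero class produces the $\zeta$-value, so
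\begin{equation}\label{eq:W}
 (2\pi^2)^n\Delta_B=\sum_{\nu\ne0\ \mathrm{resonant}}W(\nu),\qquad
 W(\nu)=\sum_{z\in\Z\setminus\{-\nu_1,\dots,-\nu_n\}}\ \prod_i(z+\nu_i)^{-2}.
\end{equation}
All terms are positive. Normalise $\nu_j=0$ and keep a single admissible
$z\in\{1,\dots,n\}$. This gives, for each $j$,
\begin{equation}\label{eq:crude}
 W(\nu)\gg_n\prod_{i\ne j}\bigl(\overline{\nu_i-\nu_j}\bigr)^{-2}.
\end{equation}

\begin{theorem}[The least resonance of three bins]\label{thm:allbins}
Let $n=3$. There is an absolute constant $C$ such that every $\mathbf p$ with
denominator $b$ satisfies
\[
 b^2\Delta_B(\mathbf p)\ \ge\ \frac{\log b}{30\sqrt5\log\varphi}-C .
\]
The two sides differ by $O(1)$ for the family \eqref{eq:family}. The same holds along
a sequence of rational vectors, with $b\to\infty$, tending to any prescribed point of
the open simplex.
\end{theorem}

\begin{proof}
\emph{Reduction to pairs.} Suppose that $\nu$ has three distinct coordinates. The
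residues of $\pi\cot(\pi z)\prod_i(z+\nu_i)^{-2}$ add up to zero. Evaluating them at
the triple poles $z=-\nu_j$ gives
\begin{gather*}
 W(\nu)=\sum_{j=1}^3P\bigl((\nu_i-\nu_j)_{i\ne j}\bigr),\\
 P(h)=\frac1{h_1^2h_2^2}
 \Bigl(\frac{\pi^2}3-\frac3{h_1^2}-\frac4{h_1h_2}-\frac3{h_2^2}\Bigr).
\end{gather*}
Let $\{i,j,l\}=\{1,2,3\}$. The map $\nu\mapsto(\nu_i-\nu_j,\nu_l-\nu_j)$ identifies
the resonant classes with $\Lambda_{il}$. Distinct coordinates correspond to
$h_1h_2(h_1-h_2)\ne0$. The points with $h_1=h_2$ have $h_1\in(b/g_j)\Z$, so including
them changes $\sum P(h)$ by $O(g_j^4/b^4)$.

The remaining nonzero resonant classes are the multiples $ke_j$ of the unit vectors
with $k\in(b/g_j)\Z$. For them $W\asymp k^{-2}$. Their total contribution $W_0$
therefore satisfies $W_0\asymp\sum_jg_j^2/b^2$, and
\begin{equation}\label{eq:split}
 8\pi^6\Delta_B=W_0+\sum_{i<l}\ {\sum_{h\in\Lambda_{il}}}'P(h)
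 +O\Bigl(\sum_j\frac{g_j^4}{b^4}\Bigr).
\end{equation}

\emph{The lower bound.} Since $\Delta_B>0$, we may assume that $b$ is large and that
$b^2\Delta_B\le\log b$. Then $W_0\le8\pi^6\Delta_B$ gives $g_j\ll\sqrt{\log b}$. So
the error term in \eqref{eq:split} is $O(b^{-2})$.

Fix $i<l$. The $g_j$ are pairwise coprime, because $\gcd(a_1,a_2,a_3)=1$. Thus
Lemma~\ref{lem:reduce} reduces $\Lambda_{il}$ to a lattice $L'=L(a',b')$ with
$b'=b/(g_ig_l)$. Apply \eqref{eq:crude} to the class that corresponds to
$v_k\in L'$. It gives
\[
 \frac{\log b}{b^2}\ge\Delta_B\gg(g_ig_lq_kr_k)^{-2}.
\]
Hence $q_kr_k\gg b/(\log b)^{3/2}$, and so $q_kr_k\ge400$ for large $b$. Multiplying
the coordinates of $h$ by positive integers does not increase $\delta(h)$. By
Lemma~\ref{lem:Y},
\begin{align*}
 b^2{\sum_{h\in\Lambda_{il}}}'P(h)
 &\ge b'^2\Bigl(\frac{\pi^2}3Z(L')-Y(L')\Bigr)\\
 &\ge\frac{4\pi^6}{45}\kappa\,(\log b-\log g_i-\log g_l)-O(1).
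\end{align*}
Add the three inequalities. The term $b^2W_0\gg\sum_jg_j^2$ absorbs the $\log g_j$ up
to $O(1)$. We obtain $8\pi^6b^2\Delta_B\ge\frac{4\pi^6}{15}\kappa\log b-O(1)$, which
is the stated bound.

\emph{Equality.} For the triples of Proposition~\ref{prop:family}(a) all $g_j=1$, and
\[
 \Bigl|{\sum_{h\in\Lambda_{il}}}'P(h)-\frac{\pi^2}3Z(\Lambda_{il})\Bigr|
 \le Y(\Lambda_{il})=O(b^{-2}).
\]
So \eqref{eq:split} gives $b^2\Delta_B=\frac\kappa{30}\log b+O(1)$. The choice $c=1$
is \eqref{eq:family}. The choice of $c_\ell$ in the proof of
Theorem~\ref{thm:Q2}(c) gives any prescribed limit.
\end{proof}

\begin{remark}[More than three bins]\label{rem:higher}
For every $n$ we have $\Delta_B\gg_nb^{-2}(\log b)^{n-2}$. This follows from
\eqref{eq:crude} by the classical argument for lattice rules \cite{sharygin}, as
follows. Choose $J$ with $b\le2^J<2b$. For each composition
$J=j_1+\dots+j_{n-1}$ into non-negative parts, the pigeonhole principle gives a
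nonzero resonant $\nu=(h,0)$ with $|h_i|\le2^{j_i}$. A given $h$, with
$H=\prod_i\bar h_i$, serves at most $(1+\log_2(2^J/H))^{n-2}\ll_n(b/H)^2$
compositions. There are $\gg_nJ^{n-2}$ compositions, so
$\sum_hH^{-2}\gg_nJ^{n-2}/b^2$. We do not know whether this order is attained for
$n\ge4$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Both extensions of the generic floor averages come at a cost that can be stated
exactly. Moving to the slice lowers the first mean by at least $(n+1)(3n-2)/24$, and
at the mode any further loss is a GCD sum. Passing to a rational vector with a large
denominator $b$, away from the boundary of the simplex, raises the averaged second
coefficient by at least a multiple of $b^{-2}\log b$. For three bins one family
minimises both this error and the all-bins resonance, up to $O(b^{-2})$.

Three questions remain. Theorem~\ref{thm:mode} covers the logarithmic coefficients,
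and we have not computed the means of $Q_j$, $j\ge2$, at the mode for non-generic
$\mathbf p$. For $n\ge4$ we know neither the best constant in \eqref{eq:Q2bound} nor
the least order of $\Delta_B$. Finally, our extremal denominators form a sparse
sequence, and we do not know whether the order $b^{-2}\log b$ can be reached for
every large $b$.

\end{document}
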